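# The critical canonical correlation in noisy Gaussian factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weakly the factors behind many noisy instruments can be aligned with the factors behind many noisy covariates before the data cease to show that the instruments are relevant. The setting is Gaussian, with a fixed number of factors, independent measurement errors of known variance, and dimensions proportional to the sample size $n$. We find the order of the critical canonical correlation, with no logarithmic loss, uniformly as either factor strength crosses the spectral threshold of principal component analysis. It is a product of a covariate term and an instrument term. Each term is $n^{-1/4}$ above the threshold, $n^{-1/12}$ at it, and $1$ below it. The lower bound covers all tests. Whenever the product tends to zero, it is attained by a spectral test tuned with lower bounds on the factor strengths. With one factor on each side and known covariate strength, the same boundary determines when a finite confidence bound on the causal coefficient can be guaranteed.

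## 1 Introduction and related work

An instrumental variable analysis needs evidence that the instruments are relevant. When covariates and instruments are noisy measurements of a few factors, relevance is a property of unobserved variables. Meza and Singh (2025) formalize this setting and measure instrument strength by the canonical correlations between the two sets of factors.

Their upper bound on estimation error divides noise to signal ratios by a squared canonical correlation. It therefore says little when noise is comparable to signal and alignment is weak. Their lower bound does not depend on the noise in the instruments. They suggest that a critical canonical correlation separates usable alignment from alignment that looks like noise, but they do not locate it.

We locate it, up to constants, in a Gaussian version of their model with fixed ranks and proportional dimensions. We define it as the weakest alignment that can be reliably distinguished from none. It depends on the distance of each factor strength from the spectral threshold, where a factor begins to produce an outlying eigenvalue (Baik, Ben Arous and Péché, 2005).

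Our first contribution is a test that weights the full matrix of overlaps between the two sets of principal components. Its level is valid in finite samples. Given lower bounds on the factor strengths, it detects alignment above a constant multiple of an explicit quantity $\rho_*$.

Our second and main contribution is a lower bound: no test detects alignment below a small multiple of $\rho_*$. If both strengths are at the threshold, then $\rho_*\asymp n^{-1/6}$. If one is at the threshold and the other is a fixed distance below it, then $\rho_*\asymp n^{-1/12}$. In the one factor model with known covariate strength, both bounds carry over to confidence statements about the causal coefficient.

The results relate first to work on weak instruments. Two cases of the boundary agree with familiar scales: $n^{-1/2}$ with Staiger and Stock (1997), and $n^{-1/4}$ with the many instrument condition of Mikusheva and Sun (2022). The link between undetectable relevance and unbounded confidence sets is due to Gleser and Hwang (1987) and Dufour (1997).

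The closest work concerns two correlated high dimensional data sets. Bao, Hu, Pan and Zhou (2019) find the constant threshold for outlying sample canonical correlations. Du, Hu and Lepsveridze (2026) and Yang, Sen and Lu (2026) find sharp thresholds in correlated spiked models with fixed parameters. Bao, Cheong, Li and Qiu (2026) estimate the correlation between two spikes. Here the spikes are present under both hypotheses, their correlation may vanish, and their strengths may approach the threshold at any speed. For a single matrix near the threshold, see Bao and Wang (2022) and Bykhovskaya, Gorin and Sodin (2025). We are not aware of an earlier detection boundary for two matrices near their thresholds.

The proofs borrow three ideas. Exchangeability of posterior draws is used as in El Alaoui, Krzakala and Jordan (2020). Weak side information controls posterior fluctuations, as in Barbier (2021). A loop equation gives a spectral estimate without logarithms, as in Bourgade, Mody and Pain (2022). The main new step is Lemma A.4, a finite sample inequality for the coupled posterior that stays sharp in order at the threshold.

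Section 2 gives the model and Section 3 the test. Sections 4 and 5 state the upper and lower bounds. Section 6 discusses limitations. Proofs are in the appendix.

## 2 Noisy measurements of a few factors

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_\pm=\max(\pm x,0)$.

### 2.1 Instrumental variable model

The economist observes $Y\in\mathbb R^n$, $Z_X\in\mathbb R^{n\times p}$ and $Z_W\in\mathbb R^{n\times q}$, where
$$
Y=X\beta^*+\varepsilon^*,\qquad Z_X=X+H_X,\qquad Z_W=W+H_W .
$$

**Assumption 1 (Gaussian factors and noise).** The signals are $X=F\Lambda_X^{1/2}V_X^\top$ and $W=G\Lambda_W^{1/2}V_W^\top$. The loadings $V_X\in\mathbb R^{p\times k}$ and $V_W\in\mathbb R^{q\times\ell}$ have orthonormal columns, the strengths $\Lambda_X,\Lambda_W$ are diagonal, and $\beta^*\in\operatorname{span}(V_X)$. The rows $(f_i,g_i,\varepsilon_i^*)$ of $(F,G,\varepsilon^*)$ are i.i.d. centered Gaussian with
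$$
\operatorname{Cov}(f_i)=I_k,\quad \operatorname{Cov}(g_i)=I_\ell,\quad \operatorname{Cov}(g_i,f_i)=R,\quad \operatorname{Cov}(g_i,\varepsilon^*_i)=0,
$$
and $\sigma_Y^2=\operatorname{Var}(Y_i)>0$. The entries of $(H_X,H_W)$ are i.i.d. $N(0,1)$ and independent of these rows.

The disturbance may be correlated with $f_i$. The singular values of $R$ are the canonical correlations, and we call $\|R\|$ the alignment. The instruments are irrelevant when $R=0$.

### 2.2 Main assumption: Signal at least comparable to noise

**Assumption 2 (Proportional dimensions and minimal strengths).** We have $\Lambda_X\succeq\lambda_XI$ and $\Lambda_W\succeq\lambda_WI$. The numbers $p/n,\ q/n,\ \lambda_X,\ \lambda_W$ lie in $[1/K,K]$, and $K,k,\ell$ are fixed.

The strengths may be unequal and arbitrarily large. The signed distances from the spectral threshold are
$$
\delta_X=n\lambda_X^2/p-1,\qquad \delta_W=n\lambda_W^2/q-1 ,
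$$
and they may vary with $n$. Either sign is compatible with the bounded noise to signal ratios of Meza and Singh. In their simulation design, the strongest covariate factor is above the threshold, while the weakest has $1+\delta_X=p/(16n)<1$.

## 3 A weighted canonical correlation test

### 3.1 The statistic

Put $n'=n-k$ and $p'=p-k$. For a constant $L\ge1$, define
$$
\mathcal K_X=\frac{Z_XZ_X^\top-(n'+p')I}{\sqrt{n'p'}},\qquad d_X=\max\{(\delta_X)_-,\,Ln^{-1/3}\},\qquad \phi_X(x)=\frac12+\frac1\pi\arctan\frac{x-2}{d_X^2}.
$$
The noise spectrum of $\mathcal K_X$ ends near $2$. The weight $\phi_X$ is near one on clear outliers and decays like the inverse distance from this edge. Let
$$
A_X=\phi_X(\mathcal K_X)-n^{-1}\{\operatorname{tr}\phi_X(\mathcal K_X)\}I,
$$
and define $A_W$ in the same way from $(Z_W,q,\ell,\delta_W)$.

**Definition 1 (Weighted canonical correlation test).** Reject irrelevance at level $\alpha$ if
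$$
T=\operatorname{tr}(A_XA_W)>\sqrt{2/\alpha}\;\|A_X\|_F\|A_W\|_F/n .
$$

Let $U,\widetilde U$ be complete eigenbases of $\mathcal K_X,\mathcal K_W$, with weights $\phi_{X,j},\phi_{W,i}$. Then
$$
T=\sum_{i,j}\phi_{W,i}\,\phi_{X,j}\{(\widetilde U^\top U)_{ij}^2-1/n\}.
$$
Thus $T$ is the centered squared norm of the weighted overlap matrix in canonical correlation regression, without truncation. It is also a spectrally weighted form of the RV statistic of Escoufier (1973).

### 3.2 The question in detail

Fix $\alpha\in(0,1/2)$ and $(n,p,q,k,\ell,\lambda_X,\lambda_W)$, and consider all models satisfying Assumptions 1 and 2. Call $\rho\le1$ *detectable* if some test based on $(Y,Z_X,Z_W)$ has level $\alpha$ at every model with $R=0$ and power at least $1-\alpha$ at every model with $\|R\|\ge\rho$. The *critical canonical correlation* $\rho_c$ is the infimum of the detectable values, or $1$ if there are none. We seek its order.

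## 4 Upper bound on the critical correlation

### 4.1 Key quantities

For each side, define the *visibility* $\nu$ as the positive root of $\nu^2(\nu-\delta)=1/n$. Then
$$
\nu\asymp\begin{cases}\delta,&\delta\ge n^{-1/3},\\ n^{-1/3},&|\delta|\le n^{-1/3},\\ (n|\delta|)^{-1/2},&\delta\le -n^{-1/3}.\end{cases}\tag{1}
$$
Lemma A.5 shows that $\nu$ controls the inner product between a loading vector and a draw from its posterior. The boundary is
$$
\rho_*=(n\,\nu_X\nu_W)^{-1/2},\qquad\text{so that}\quad n^{-1/2}\lesssim\rho_*\lesssim1 .
$$

### 4.2 First main result

**Theorem 1 (Upper bound).** *Suppose Assumptions 1 and 2 hold, and let $\alpha\in(0,1/2)$. If $R=0$, the test in Definition 1 rejects with probability at most $\alpha$. There are $L,C,n_0$, depending only on $(K,k,\ell,\alpha)$, such that for $n\ge n_0$ it rejects with probability at least $1-\alpha$ whenever $\|R\|\ge C\rho_*$.*

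### 4.3 Practical guidance

The bounds $(\lambda_X,\lambda_W)$ affect only power, so a wrong bandwidth does not distort the level. Truncation at the true ranks, however, can discard the evidence.

**Remark 1 (The cost of truncation).** Let $k=\ell=1$ and $\Lambda_W=\lambda_W$. Suppose $\delta_W\le-c$ and $|R|\le n^{-c}$ for a fixed $c>0$. Let $u_1,\tilde u_1$ be the leading left singular vectors of $Z_X,Z_W$, and let $u=Z_WV_W/\|Z_WV_W\|$.

Below the threshold, the leading right singular vector of $Z_W$ has inner product $O_P(n^{-1/2+\epsilon})$ with $V_W$, for every $\epsilon>0$ (Bloemendal, Knowles, Yau and Yin, 2016). The same bound follows for $\tilde u_1^\top u$. Moreover $u_1^\top u=O_P(|R|+n^{-1/2})$, and given $(u,Z_X)$ the rest of $\tilde u_1$ is uniformly oriented in $u^\perp$. Hence $n(\tilde u_1^\top u_1)^2$ converges to $\chi^2_1$, just as it does under irrelevance. In contrast, $T$ detects alignment of order $n^{-1/4}$ if $\delta_X\ge c$, and of order $n^{-1/12}$ if $\delta_X=0$.

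## 5 Lower bound on the critical correlation

### 5.1 Second main result

**Theorem 2 (Lower bound).** *Consider the models satisfying Assumptions 1 and 2. There are positive $c,C,n_0$, depending only on $(K,k,\ell)$, such that for $n\ge n_0$ and $0<\rho\le c\rho_*$, every test based on $(Y,Z_X,Z_W)$ satisfies*
$$
\sup_{R=0}\mathbb P(\text{reject})+\sup_{\|R\|=\rho}\mathbb P(\text{accept})\ \ge\ 1-C\sqrt{\rho/\rho_*}.
$$
*This remains true if $\Lambda_X=\lambda_XI$ and $\Lambda_W=\lambda_WI$ are known.*

**Corollary 1 (Phase diagram).** *Under Assumptions 1 and 2, for fixed $\alpha\in(0,1/2)$ and large $n$, we have $\rho_c\asymp\rho_*$ uniformly in $(\delta_X,\delta_W)$. In particular, for fixed $c>0$, the order of $\rho_c$ is as follows.*

| | $\delta_W\ge c$ | $\lvert\delta_W\rvert\lesssim n^{-1/3}$ | $\delta_W\le-c$ |
|---|---|---|---|
| $\delta_X\ge c$ | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/4}$ |
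| $\lvert\delta_X\rvert\lesssim n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/6}$ | $n^{-1/12}$ |
| $\delta_X\le-c$ | $n^{-1/4}$ | $n^{-1/12}$ | $1$ |

In the last cell only the lower bound has content, since $\rho_c\le1$ by definition. When the strengths equal their lower bounds, both noise to signal ratios are of order one in all nine cells. The order of these ratios therefore does not determine when alignment is too weak.

**Remark 2 (The rank condition).** For $\ell\ge k$, Theorem 2 also holds for testing $\operatorname{rank}(R)<k$ against $\sigma_k(R)=\rho$, which is the full rank condition of Meza and Singh. In Section A.4, set the $k-1$ auxiliary covariate factors equal to auxiliary instrument factors under both hypotheses.

### 5.2 Weak alignment and the causal coefficient

Let $\mathcal M$ be the class of models satisfying Assumptions 1 and 2 with $k=\ell=1$ and $\Lambda_X=\lambda_X$. Call a statistic $\widehat B\in[0,\infty]$ *honest* if $\mathbb P(\|\beta^*\|\le\widehat B)\ge1-\alpha$ throughout $\mathcal M$, whatever the alignment.

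**Theorem 3 (Confidence bounds).** *There are positive $c,C,n_0$, depending only on $(K,\alpha)$, such that the following hold for $n\ge n_0$.*

1. *For every honest $\widehat B$ and $0<\rho\le c\rho_*$, some model in $\mathcal M$ with $\beta^*=0$ and $|R|=\rho$ has $\mathbb P(\widehat B=\infty)\ge1-2\alpha$.*
2. *There is an honest $\widehat B$ such that, in every model in $\mathcal M$ with $|R|=\rho\ge C\rho_*$, with probability at least $1-\alpha$,*
$$
\widehat B\le C\{\|\beta^*\|+\sigma_Y\sqrt{\nu_X}\,\rho_*/\rho\}.
$$

Suppose the effect is zero and the covariate factor is at the threshold. Raising the alignment by a constant factor then moves the attainable guarantee from infinity to order $\sigma_Yn^{-1/6}$.

## 6 Discussion

In this Gaussian model, the critical canonical correlation is governed by the product of two visibilities. Near the threshold, a change in factor strength that tends to zero can change the detectable alignment by a power of $n$.

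The results concern relevance and confidence bounds. They do not give the minimax mean square error of $\beta^*$, and the constants are not sharp. Our upper bounds need independent homoscedastic Gaussian noise, which those of Meza and Singh do not. The lower bounds apply to any larger class that contains our model.

## References

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*

Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169.

Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.*

Bao, Z. and Wang, D. (2022). Eigenvector distribution in the critical regime of BBP transition. *Probab. Theory Related Fields.*

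Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. *Inf. Inference.*

Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. *Probab. Theory Related Fields.*

Bourgade, P., Mody, K. and Pain, M. (2022). Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.*

Bykhovskaya, A., Gorin, V. and Sodin, S. (2025). How weak are weak factors? Uniform inference for signal strength in signal plus noise models. Preprint.

Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica.*

El Alaoui, A., Krzakala, F. and Jordan, M. (2020). Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.*

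Escoufier, Y. (1973). Le traitement des variables vectorielles. *Biometrics.*

Gleser, L. and Hwang, J. (1987). The nonexistence of 100(1−α)% confidence sets of finite expected diameter in errors-in-variables and related models. *Ann. Statist.*

Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. *Electron. J. Probab.*

Meza, I. and Singh, R. (2025). Canonical correlation regression with noisy data. arXiv:2512.22697.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econ. Stud.*

Payaró, M. and Palomar, D. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory.*

Staiger, D. and Stock, J. (1997). Instrumental variables regression with weak instruments. *Econometrica.*

Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

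## Appendix A. Proofs

### A.1 Additional notation

Constants $c,C$ depend only on $(K,k,\ell)$, while $c',C'$ may also depend on $(\alpha,L)$. All may change between lines, and $n$ is large. We index the two sides by $1,2$ when convenient and drop the index when treating one side. For that side, put
$$
w=ZV,\qquad J=w(w^\top w)^{-1/2},\qquad b=d+\delta_+,\qquad s=(nd^3)^{1/2}\ge L^{3/2}.
$$
We have $d\le1$, and (1) gives
$$
c'\nu\le b/s\le C'\nu.\tag{2}
$$

If $O$ is Haar on $O(N)$ and $D,M$ are symmetric, then $\operatorname{tr}(ODO^\top M)$ has mean $\operatorname{tr}D\operatorname{tr}M/N$ and
$$
\operatorname{Var}\operatorname{tr}(ODO^\top M)\le\frac{2\|D\|_F^2\|M\|_F^2}{(N-1)(N+2)}.\tag{3}
$$
This is Schur orthogonality on traceless symmetric matrices. Also, $\mathbb E\{\operatorname{tr}(OM)\}^2=\|M\|_F^2/N$ for any square $M$.

### A.2 Spectral weights on one side

For $\eta>0$, let
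$$
\zeta=2+i\eta,\qquad z=n'+p'+\sqrt{n'p'}\,\zeta,\qquad \xi(x)=\frac{x}{z-x},\qquad \Delta=\sqrt\eta+\eta .
$$
Let $\omega$ solve $\omega+1/\omega=\zeta$ with $|\omega|>1$. The number $\omega-1/\omega=(4i\eta-\eta^2)^{1/2}$ has argument in $(\pi/4,\pi/2)$. Hence $\operatorname{Im}\omega$, $|\omega-1|$ and $|\omega-1/\omega|$ are all of order $\Delta$.

**Lemma A.1 (Edge estimate).** *Let $x_i$ be the nonzero squared singular values of an $n'\times p'$ standard Gaussian matrix, and let $m=(n'p')^{-1/2}\sum_i\xi(x_i)$. Then $\mathbb E|m-1/\omega|^2\le C(1+1/\eta)^2/n^2$.*

*Proof.* We have $\operatorname{Im}m<0$ and
$$
\sum_i\frac{x_i}{|z-x_i|^2}=\frac{|\operatorname{Im}m|}{\eta}.\tag{4}
$$
The joint density of the $x_i$ is $\varpi\propto\prod_ix_i^{(|n'-p'|-1)/2}e^{-x_i/2}\prod_{i<j}|x_i-x_j|$. Put $P=m^2-\zeta m+1=(m-\omega)(m-1/\omega)$ and $u=\sum_i(z-x_i)^{-1}$. Differentiation gives
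$$
\frac2\varpi\sum_i\partial_i\{\xi(x_i)\varpi\}
=zu^2+(|n'-p'|-z)u+\min(n',p')+\sum_i\frac{x_i}{(z-x_i)^2}
=\frac{n'p'}{z}P+\sum_i\frac{x_i}{(z-x_i)^2}.
$$
Multiply by $\bar P\varpi$ and integrate by parts. There is no boundary term because $\xi(x)=O(x)$ at zero. Set $\tau=|z|/(n'p'\eta)\asymp(1+1/\eta)/n$. Using (4) and $|z-x_i|\ge\sqrt{n'p'}\,\eta$, we obtain
$$
\mathbb E|P|^2\le\tau\,\mathbb E|P||\operatorname{Im}m|+2\tau^2\,\mathbb E|2m-\zeta||\operatorname{Im}m|.
$$
Let $D=|m-1/\omega|$. Since $\operatorname{Im}m<0$, we have $|m-\omega|\ge\max(c\Delta,D-C\Delta)\ge c(D+\Delta)$. Both $|2m-\zeta|$ and $|\operatorname{Im}m|$ are at most $C(D+\Delta)$. Therefore
$$
\mathbb E[D^2(D+\Delta)^2]\le C\tau^2\,\mathbb E(D+\Delta)^2 .
$$
Increasing functions of $D$ are positively correlated, so $\mathbb ED^2\le C\tau^2$. ∎

**Lemma A.2 (The weights retain every factor).** *For $L$ large and $n\ge n_0(L)$, with probability at least $1-C/L$,*
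$$
J^\top AJ\succeq cb\,I,\qquad J^\top A^2J\preceq C\,J^\top AJ,\qquad \|A\|_F^2\le Ls^2 .
$$
*If $\Lambda=\lambda I$, we may also require $J^\top AJ\preceq Cb\,I$.*

*Proof.*

**1. Resolvent.** In orthonormal bases that begin with $J$ and $V$,
$$
Z=\begin{pmatrix}(w^\top w)^{1/2}&H_0\\0&H\end{pmatrix}.
$$
Here $H_0$ is $k\times p'$, $H$ is $n'\times p'$, and they are independent standard Gaussian matrices, independent of $w$. With $B=J^\top\mathcal KJ$, the Schur complement formula gives
$$
J^\top(\zeta-\mathcal K)^{-1}J=(\zeta-B-\Phi)^{-1},\qquad \Phi=H_0\,\xi(H^\top H)H_0^\top/\sqrt{n'p'} .
$$
Given $H$, the matrix $\Phi$ has mean $mI$, and its entries have variance at most $Cn^{-2}\sum_i|\xi(x_i)|^2$. From $x\le|z|+|z-x|$ we get $|\xi(x)|^2\le2|z|x/|z-x|^2+1$. For $\eta\ge n^{-2/3}$, Lemma A.1 and (4) thus give
$$
\mathbb E|\operatorname{Im}m|\le C\min(\sqrt\eta,1),\qquad \mathbb E\|\Phi-\omega^{-1}I\|^2\le C(1+\eta^{-1/2})/n.\tag{5}
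$$

**2. Weights.** By (5) and a union bound, with probability at least $1-C/s^2$ we have $\|\Phi-\omega^{-1}I\|\le\frac12\operatorname{Im}\omega$ at all the points $\eta=2^jd^2$, $j\ge0$.

The matrix $\operatorname{Im}(\zeta-B-\Phi)$ is $\eta I$ plus positive semidefinite multiples of kernels $\eta/(x^2+\eta^2)$. It loses at most a factor of two between consecutive grid points. Hence it is $\succeq c\Delta I$ for every $\eta\ge d^2$, and
$$
\|(\zeta-B-\Phi)^{-1}-(\omega-B)^{-1}\|\le C\|\Phi-\omega^{-1}I\|/\Delta^2 .
$$
By (5), the integral of the right side over $\eta\ge d^2$ has expectation at most $Cd/s$. Now
$$
\phi(x)=\frac12-\frac1\pi\int_{d^2}^\infty\operatorname{Re}\frac{d\eta}{\zeta-x},\qquad\text{and we define}\quad \psi(a)=\frac12-\frac1\pi\int_{d^2}^\infty\operatorname{Re}\frac{d\eta}{\omega-a}.
$$
Markov's inequality gives, with probability at least $1-C/L$,
$$
\|J^\top\phi(\mathcal K)J-\psi(B)\|\le d/\sqrt L.\tag{6}
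$$
The events used involve only $\Phi$. So on the same events, (6) holds for the matrix $\mathcal K_0$ built from $ZZ^\top-ww^\top$, with $B_0=J^\top\mathcal K_0J$.

**3. The function $\psi$.** Stieltjes inversion gives $(\omega-a)^{-1}=\int(\zeta-x)^{-1}d\mu_a(x)$. Here $\mu_a$ has density $\sqrt{4-x^2}/\{2\pi(1+a^2-ax)\}$ on $[-2,2]$ and, if $|a|>1$, an atom of mass $1-a^{-2}$ at $a+1/a$. Thus $\psi(a)=\int\phi\,d\mu_a$.

Since $\partial_a(\omega-a)^{-1}=(\omega-a)^{-2}$,
$$
\psi'(a)=\iint\frac{\phi(x)-\phi(x')}{x-x'}\,d\mu_a(x)\,d\mu_a(x').
$$
Take $\eta=d^2$. Then $\pi|\phi(x)-\phi(x')|$ is the angle that the segment from $x$ to $x'$ subtends at $\zeta$. It is at least its sine, which is $d^2|x-x'|/(|\zeta-x||\zeta-x'|)$. Therefore
$$
\psi'(a)\ge\frac{d^2}{\pi|\omega-a|^2}\ge\frac{c\,d^2}{d^2+(a-1)^2}.\tag{7}
$$
For $x<2$ we have $\phi(x)\le d^2/\{\pi(2-x)\}$, so $\psi(0)\le d^2/\pi$. For $a\ge1$, the density of $\mu_a$ is at most $C(2-x)^{-1/2}$, so
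$$
\tfrac12(1-a^{-2})\le\psi(a)\le Cd+2(a-1).\tag{8}
$$

Let $a_0=\sqrt{1+\delta}$. It is bounded away from zero and is at least $1-d$. If $\delta\le C_0d$, integrate (7) over an interval of length $cd$ just below $\min(a_0-n^{-2/5},1)$. If $\delta>C_0d$ with $C_0$ a large constant, use (8). In either case,
$$
\psi(a_0-n^{-2/5})-\psi(0)\ge cb.\tag{9}
$$

**4. Centering.** The rows of $w$ are $N(0,I+\Lambda)$. With probability $1-o(1)$, we therefore have $B\succeq(a_0-n^{-2/5})I$ and $B_0\preceq0$. If $\Lambda=\lambda I$, we also have $B\preceq(a_0+n^{-2/5})I$.

Let $\bar\phi=n^{-1}\operatorname{tr}\phi(\mathcal K)$. Interlacing gives $\bar\phi\le n^{-1}\operatorname{tr}\phi(\mathcal K_0)+k/n$. The first column $u$ of $J$ is uniform and independent of $\mathcal K_0$. By (3), $u^\top\phi(\mathcal K_0)u$ is within $n^{-2/5}$ of $n^{-1}\operatorname{tr}\phi(\mathcal K_0)$ with probability $1-o(1)$. Hence (6) gives
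$$
\bar\phi\le\psi(0)+2d/\sqrt L\le Cd .
$$
The first claim now follows from (6) and (9), and the last from (6) and (8). The second follows because $0\le\phi\le1$ implies $A^2\preceq A+2\bar\phi I$.

**5. Frobenius norm.** For $n'\asymp p'$ and $0<\epsilon\le1$, Ledoux and Rider (2010, Theorem 2) give
$$
\mathbb P\{\|H\|^2\ge(\sqrt{n'}+\sqrt{p'})^2(1+\epsilon)\}\le Ce^{-cn\epsilon^{3/2}} .
$$
So, except with probability $Ce^{-cs^2}$, every eigenvalue $x$ of $HH^\top$ has rescaled value at most $2+d^2$. With $\eta=d^2$, its squared weight is then at most
$$
Cd^4n^2/|z-x|^2\le Cd^4\{nx/|z-x|^2+1\}.
$$
By (4) and (5), the sum of these bounds has expectation at most $Cs^2$. By interlacing, $\|A\|_F^2\le\operatorname{tr}\phi(\mathcal K)^2$ exceeds that sum by at most $k$. Markov's inequality finishes the proof. ∎

### A.3 Upper bound

**Lemma A.3 (Combining the sides).** *For $j=1,2$, let $J_j$ have a bounded number of orthonormal columns, and let $A_j$ be symmetric and traceless. Put $a_j=J_j^\top A_jJ_j$, and suppose $\tilde a_j:=J_j^\top A_j^2J_j\preceq Ca_j$. Let $O_1,O_2$ be independent, with $O_j$ Haar among the orthogonal maps that fix $J_j$. With $\Omega=J_2^\top J_1$ and $\Psi=\operatorname{tr}(a_1\Omega^\top a_2\Omega)$,*
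$$
\mathbb E\{\operatorname{tr}(O_1A_1O_1^\top O_2A_2O_2^\top)-\Psi\}^2\le C\{\Psi/n+\|A_1\|_F^2\|A_2\|_F^2/n^2\}.
$$

*Proof.* Let $P=I-J_1J_1^\top$, and let $M$ be symmetric with $|\operatorname{tr}M|\le C\|M\|_F$. Then
$$
\operatorname{tr}(O_1A_1O_1^\top M)-\operatorname{tr}(a_1J_1^\top MJ_1)=2\operatorname{tr}(O_1PA_1J_1J_1^\top MP)+\operatorname{tr}(O_1PA_1PO_1^\top M).
$$
Note that $\operatorname{tr}(PA_1)=-\operatorname{tr}a_1$. By the Haar formulas in Section A.1, the right side has second moment at most
$$
C\operatorname{tr}(\tilde a_1J_1^\top M^2J_1)/n+C\|A_1\|_F^2\|M\|_F^2/n^2 .
$$
Apply this first with $M=O_2A_2O_2^\top$, for which $\mathbb EM^2\preceq J_2\tilde a_2J_2^\top+C\|A_2\|_F^2I/n$. Then exchange the sides and apply it with $M=J_1a_1J_1^\top$, for which $M^2\preceq J_1\tilde a_1J_1^\top$. The two differences add up to the one in the lemma, and $\operatorname{tr}(\tilde a_1\Omega^\top\tilde a_2\Omega)\le C\Psi$. ∎

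*Proof of Theorem 1.* If $R=0$, then $A_X$ and $A_W$ are independent and traceless, and their laws are invariant under orthogonal conjugation. Conditional on their spectra, (3) and Chebyshev's inequality give the level.

Now let $\|R\|=\rho$, and take $L$ large in terms of $\alpha$. Given $(w_X,w_W)$, the matrices $A_X,A_W$ are independent. The law of each is invariant under conjugations that fix its $J$, and these conjugations preserve the conclusions of Lemma A.2. Apply Lemma A.3 and Chebyshev's inequality, and use $s_Xs_W\ge1$. With probability at least $1-\alpha/4$, the conclusions of Lemma A.2 hold on both sides and
$$
|T-\Psi|\le\Psi/2+C's_Xs_W/n,\qquad \Psi\ge c\,b_Xb_W\|\Omega\|^2.\tag{10}
$$
The rows of $w_X$ and $w_W$ have largest canonical correlation at least $c\rho$. The cosine between the corresponding linear combinations of their columns shows that $\|\Omega\|\ge c\rho-C'n^{-1/2}$, with probability at least $1-\alpha/4$.

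The critical value is at most $C's_Xs_W/n$. By (2),
$$
nb_Xb_W\rho^2/(s_Xs_W)\ge c'(\rho/\rho_*)^2 .
$$
Since $\rho_*\ge cn^{-1/2}$, the test rejects on these events once $\rho/\rho_*$ is large enough. ∎

### A.4 Posterior overlaps

Take $\beta^*=0$, with $Y$ standard Gaussian and independent of all else. Take $\Lambda_X=\lambda_XI$ and $\Lambda_W=\lambda_WI$, and let $R_{11}=\rho$ be the only nonzero entry of $R$.

Draw the first loading vectors $v_1,v_2$ independently and uniformly from the unit spheres of the first $p_1=p-k+1$ and $p_2=q-\ell+1$ coordinates. Let the auxiliary factors load on the remaining coordinates. Those columns and $Y$ are independent of the rest, with a law free of $\rho$, so we discard them. Call the retained matrices $Z_1,Z_2$.

Given $(v_1,v_2)$, put $w_a=Z_av_a$ for $a=1,2$. The rows of $(w_1,w_2)$ are i.i.d. $N(0,\Sigma)$, where
$$
\Sigma=\begin{pmatrix}1+\lambda_1&r\\r&1+\lambda_2\end{pmatrix},\qquad r=\rho\sqrt{\lambda_1\lambda_2}.
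$$
All other directions carry independent standard noise.

As a device, let the data also contain $y_a=\sqrt{t_a}\,v_a+N(0,I)$, with independent noise and $t_a\ge0$. Write $\langle\cdot\rangle$ for the posterior mean. Superscripts $0,1,2$ label conditionally independent posterior draws of $(v_1,v_2)$, and $w_a^i=Z_av_a^i$. By Bayes' rule, any one draw may be treated as the truth. Put $Q_a=v_a^0\cdot v_a^1$.

**Lemma A.4 (Overlap inequality).** *For $j\in\{0,1\}$, let $N=\langle v_1^{\otimes j}v_1^\top\rangle$, which is $\langle v_1\rangle^\top$ or $\langle v_1v_1^\top\rangle$. For all $\rho\in[0,1]$,*
$$
c\,\mathbb E\|Nv_1\|^2\le\delta_1\,\mathbb E[Q_1^{j+1}]+C\{\rho^2\,\mathbb E[Q_1^jQ_2]+(1+t_1)/n\}.
$$
*The same holds with the sides exchanged.*

*Proof.* Drop the subscript $1$, and write $Q_{01}=v^0\cdot v^1$, and so on. Define
$$
h=\frac{r\,w_2}{1+\lambda_2},\qquad \lambda'=\lambda-\frac{r^2}{1+\lambda_2}\ge c,\qquad e=\frac{\lambda'w+h}{1+\lambda'},\qquad u=\lambda'w+(1+\lambda')h .
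$$
Given $v$ and the second side, $w\sim N(h,(1+\lambda')I)$. As a function of $(v,Z,y)$, the log joint density is therefore, up to a constant,
$$
-\tfrac12\|Z\|_F^2+\tfrac12\|Zv\|^2-\frac{\|Zv-h\|^2}{2(1+\lambda')}-\tfrac12\|y\|^2+\sqrt t\,y\cdot v .
$$
Its gradient in $Z$ is $-Z+ev^\top$, and its gradient in $v$ is $Z^\top e+\sqrt t\,y$.

**1. Integration by parts in the data.** The log joint density of the data and draws $0,1$ has $Z$-gradient
$$
-Z+e^0v^{0\top}+e^1v^{1\top}-\langle ev^\top\rangle .
$$
The field $Q_{01}^j\,u^0v^{1\top}$ has divergence $n\lambda'Q_{01}^{j+1}$ in $Z$. Hence
$$
\mathbb E[Q_{01}^j\,u^0\cdot(w^1-e^1-Q_{01}e^0+Q_{12}e^2)]=n\lambda'\,\mathbb E[Q_{01}^{j+1}].
$$
We have $w-e=(w-h)/(1+\lambda')$. By symmetry between draws $0$ and $1$, we may replace $u^0\cdot(w^1-e^1)$ by $e^0\cdot w^1-h^0\cdot h^1$. This gives
$$
\mathbb E[Q_{01}^j\,e^0\cdot w^1]=\mathbb E[Q_{01}^{j+1}(n\lambda'+u^0\cdot e^0)]+\mathbb E[Q_{01}^j\,h^0\cdot h^1]-\mathbb E[Q_{01}^jQ_{12}\,u^0\cdot e^2].\tag{11}
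$$

**2. Integration by parts on the sphere.** For fixed $x$, the tangent field $(I-vv^\top)x$ has divergence $-(p_1-1)\,v\cdot x$. Integrate by parts in $v^0$ with the field $Q_{01}^j(I-v^0v^{0\top})v^1$. Then do so in $v^2$ with the field $Q_{01}^jQ_{12}(I-v^2v^{2\top})v^0$. The results are
$$
\mathbb E[Q_{01}^j\,e^0\cdot w^1]=\mathbb E[Q_{01}^{j+1}(p+e^0\cdot w^0)]+O(1+t),\tag{12}
$$
$$
\mathbb E[Q_{01}^jQ_{12}\,e^2\cdot w^0]=\mathbb E[Q_{01}^jQ_{12}Q_{02}(p+e^2\cdot w^2)]+O(1+t).\tag{13}
$$
The $O(1)$ covers derivatives of the scalar factors and the replacement of $p_1-1$ by $p$. The $O(t)$ covers a term $\sqrt t\,\mathbb E[y\cdot\Gamma]$, where $\Gamma$ is a bounded function of $(v^0,v^1,v^2)$. Indeed, integration by parts in $y$ shows that this term equals $t\,\mathbb E[(v^0+v^1+v^2-2\langle v\rangle)\cdot\Gamma]$.

**3. Combination.** Insert (12) and (13) into (11), and average over all but one draw in each term. With $N_h=\langle v^{\otimes j}h^\top\rangle$,
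$$
\begin{aligned}
\lambda'\,\mathbb E[\|Nv\|^2(p+e\cdot w)]={}&\mathbb E[(v^{\otimes j}\cdot Nv)\{n\lambda'+(u-w)\cdot e-p\}]\\
&+\mathbb E\|N_h\|_F^2-(1+\lambda')\,\mathbb E[(Nv)\cdot(N_he)]+O(1+t).
\end{aligned}\tag{14}
$$
Each of $e\cdot w$ and $(u-w)\cdot e$ is a sum of $n$ i.i.d. terms with bounded variance. We have $\mathbb E[e\cdot w]=n\lambda$ and $\mathbb E[e\cdot h]=n(\lambda-\lambda')$. Hence the expression in braces has mean
$$
n\lambda^2-n(\lambda-\lambda')^2-p\le p\delta .
$$

Let $S=\mathbb E\|Nv\|^2$. Note that $|v^{\otimes j}\cdot Nv|\le\|Nv\|\le1$, and that $\mathbb E[v^{\otimes j}\cdot Nv]=\mathbb E[Q_1^{j+1}]=\mathbb E\|N\|_F^2\ge0$. By Cauchy–Schwarz, the left side of (14) is at least $\lambda'pS-C\sqrt{nS}$. Likewise, the first term on the right is at most $p\delta\,\mathbb E[Q_1^{j+1}]+C\sqrt{nS}$.

Gaussian concentration gives $\mathbb E(\|e\|^2-Cn)_+\le C$ and $\mathbb E(\|Z_2\|^2-Cn)_+\le C$. Also $\|\langle v^{\otimes j}v_2^\top\rangle\|_F^2=\langle Q_1^jQ_2\rangle\le1$. Therefore
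$$
|\mathbb E[(Nv)\cdot(N_he)]|\le C\{(nS+1)\,\mathbb E\|N_h\|_F^2\}^{1/2},\qquad \mathbb E\|N_h\|_F^2\le C\rho^2\{n\,\mathbb E[Q_1^jQ_2]+1\}.
$$
Use Young's inequality to absorb the terms containing $S$ into $\lambda'pS/2$, and divide by $p$. ∎

**Lemma A.5 (Overlap bound).** *There is $c_1>0$ such that, if $\rho\le c_1\rho_*$ and $t_1=t_2=0$, then $\mathbb E[Q_a^2]\le C\nu_a^2$ for $a=1,2$.*

*Proof.* Write $x=\rho/\rho_*$, so that $\rho^2=x^2/(n\nu_1\nu_2)$.

**1. First moments with side information.** Let $t_a\le1/\nu_a$ for $a=1,2$. Let $\mu=\max_a\mathbb E[Q_a]/\nu_a$, and work on a side where the maximum is attained. For $j=0$, Jensen's inequality gives $\mathbb E\|Nv\|^2\ge(\mathbb EQ)^2$. Since $\nu\le C$ and $1/(n\nu^2)=\nu-\delta$, Lemma A.4 gives
$$
c\,\nu\mu^2\le\delta\mu+C_1(\nu-\delta)(x^2\mu+1).
$$
Choose $c_1$ with $C_1c_1^2\le1/2$. If $\mu\ge2C_1$, the right side is at most $\nu\mu$, so $\mu\le1/c$. Thus $\mathbb E[Q_a]\le C\nu_a$ on both sides.

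**2. A side with $\delta\ge-n^{-1/3}$.** Give side information of strength $t\le1/\nu$ to this side only. Here $\delta\le\nu$ and $1/(n\nu)\le C\nu^2$. Step 1 and Lemma A.4 with $j=0$ give
$$
\mathbb E\|\langle v\rangle\|^4\le\mathbb E(\langle v\rangle\cdot v)^2\le C\nu^2 .
$$
The derivative formula for the minimum mean square error in a Gaussian channel (Payaró and Palomar, 2009), applied conditionally on $(Z_1,Z_2)$, states that
$$
\frac{d}{dt}\,\mathbb E\|\langle v\rangle\|^2=\mathbb E\|\langle vv^\top\rangle-\langle v\rangle\langle v\rangle^\top\|_F^2 .
$$
On $[0,1/\nu]$ we have $0\le\mathbb E\|\langle v\rangle\|^2=\mathbb EQ\le C\nu$. So the derivative is at most $C\nu^2$ at some $t$ in this interval. At that $t$,
$$
\mathbb E[Q^2]=\mathbb E\|\langle vv^\top\rangle\|_F^2\le C\nu^2 .
$$
By Jensen's inequality, removing the side information cannot increase this quantity.

**3. A side with $\delta<-n^{-1/3}$.** Set $t_1=t_2=0$ and $M=\max_a\mathbb E[Q_a^2]/\nu_a^2$. Lemma A.4 with $j=1$, Cauchy–Schwarz and (1) give
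$$
\mathbb E[Q^2]\le\frac{C}{n|\delta|}(x^2M+1)\le C\nu^2(x^2M+1).
$$
Together with Step 2, this shows $M\le C(x^2M+1)$. Decreasing $c_1$ if necessary gives $M\le C$. ∎

### A.5 Lower bound

*Proof of Theorem 2.* Let $\mathbb P_r$ be the law of $(Z_1,Z_2)$ from Section A.4, averaged over the loadings and without side information. We bound $D(r)=\mathrm{KL}(\mathbb P_r\,\|\,\mathbb P_0)$. Since $\rho_*\le C$, we may take $r$ below any fixed positive constant.

**1. Derivative of the divergence.** Put $\kappa=I-\Sigma^{-1}$ and $e_a=\kappa_{a1}w_1+\kappa_{a2}w_2$. Then $|\kappa_{aa}|\le1$ and $|\kappa_{12}|\le r$. The density of $\mathbb P_r$ relative to pure noise is
$$
\mathcal L_r=(\det\Sigma)^{-n/2}\iint\exp\Big(\tfrac12\sum_{a,a'}\kappa_{aa'}\,w_a\cdot w_{a'}\Big)\,dv_1\,dv_2 .
$$
The function $\log\mathcal L_0$ is a sum of one term for each side, and the marginal laws do not depend on $r$. Hence $D'(r)=\frac d{dr}\mathbb E_r\log\mathcal L_r$. Moreover $\mathbb E_r\,\partial_r\log\mathcal L_r=0$.

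Given the true loadings $(v_1^0,v_2^0)$, the parameter $r$ is the covariance of the $i$th entries of $w_1^0$ and $w_2^0$. Differentiating a Gaussian expectation in its covariance gives
$$
D'(r)=\sum_i\mathbb E_r\,\partial_{1i}\partial_{2i}\log\mathcal L_r ,
$$
where $\partial_{ai}$ moves row $i$ of $Z_a$ in the direction $v_a^0$. Computing these derivatives,
$$
D'(r)=\mathbb E_r\big[(v_1^0\cdot v_1^1)(v_2^0\cdot v_2^1)\,\Gamma_1-(v_1^0\cdot v_1^1)(v_2^0\cdot v_2^2)\,\Gamma_2\big],\tag{15}
$$
with $\Gamma_1=n\kappa_{12}+e_1^1\cdot e_2^1$ and $\Gamma_2=e_1^1\cdot e_2^2$.

**2. Size of the inner products.** We claim that
$$
\mathbb E_r(|\Gamma_i|-Cnr)_+^2\le Cn,\qquad i=1,2.\tag{16}
$$
Treating draw $1$ as the truth, $\Gamma_1$ has mean $n(\kappa+\kappa\Sigma\kappa)_{12}=nr$ and variance at most $Cn$. This proves the first case.

For the second, let $\Theta=w_1^1\cdot w_2^2$. Then
$$
|\Gamma_2|\le|\Theta|+Cr\sum_{a,i\in\{1,2\}}\|w_a^i\|^2 .
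$$
Each squared norm has mean and variance at most $Cn$, so it suffices to treat $\Theta$.

Let $\Upsilon$ be the likelihood ratio of $r$ against $0$ when the loadings are given. It is a ratio of densities of $n$ i.i.d. bivariate normal vectors. For small $r$, both $\mathbb E_0[\Upsilon^6]$ and $\mathbb E_0[\Upsilon^{-6}]$ are at most $e^{Cnr^2}$.

Relative to $r=0$, the joint law of the data and draws $1,2$ has density
$$
\Upsilon(v_1^1,v_2^1)\,\Upsilon(v_1^2,v_2^2)/\langle\Upsilon\rangle_0 ,
$$
where $\langle\cdot\rangle_0$ is the posterior mean at $r=0$. By the Hölder and Jensen inequalities, this density has second moment at most $e^{Cnr^2}$.

At $r=0$ the posterior factorizes, so $w_1^1$ and $w_2^2$ are independent Gaussian vectors. Cauchy–Schwarz therefore gives, for small $\theta>0$,
$$
\mathbb E_r\,e^{\theta|\Theta|}\le2e^{Cn(r^2+\theta^2)} .
$$
Taking $\theta=r+n^{-1/2}$ yields $\mathbb E_r(|\Theta|-2Cn\theta)_+^2\le4/\theta^2\le4n$. This proves (16).

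**3. Conclusion.** Let $\Pi$ be either product of overlaps in (15). For every $r$ up to $\rho\sqrt{\lambda_1\lambda_2}$, Lemma A.5 and Cauchy–Schwarz give
$$
\mathbb E_r[\Pi^2]\le\mathbb E_r|\Pi|\le C\nu_1\nu_2 .
$$
With (16), this implies $|D'(r)|\le C\{nr\nu_1\nu_2+\sqrt{n\nu_1\nu_2}\}$. Integrating from $0$,
$$
D(\rho\sqrt{\lambda_1\lambda_2})\le C\{(\rho/\rho_*)^2+\rho/\rho_*\}\le C\rho/\rho_* .
$$
By Pinsker's inequality, the two mixtures are within total variation $C\sqrt{\rho/\rho_*}$. Maximal error probabilities are at least their averages under the mixtures, and the theorem follows. ∎

### A.6 Confidence bounds

*Proof of Theorem 3.*

**1. Impossibility.** Let $R=0$, and let $Y$ be standard Gaussian and independent of the factors and noise. For any loadings, every $\beta^*\in\operatorname{span}(V_X)$ generates this same law of the data, through the valid disturbance $\varepsilon^*=Y-X\beta^*$. Letting $\|\beta^*\|\to\infty$ shows that an honest bound has $\mathbb P(\widehat B=\infty)\ge1-\alpha$.

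Average over the loadings and apply the total variation bound from Section A.5, with $c$ small enough that the distance is at most $\alpha$. The average probability at alignment $\rho$ is at least $1-2\alpha$. So the same holds for some fixed loadings.

**2. Construction.** Let $T_Y=Y^\top A_WY/\|Y\|^2$ and $a_W=J_W^\top A_WJ_W\le1$. Lemma A.3 applies to $T_Y$ with $J_1=Y/\|Y\|$ and $A_1=J_1J_1^\top-I/n$.

The squared population correlation of $w_X$ with $w_W$ is of order $\rho^2$. That of $Y$ with $w_W$ is of order $\rho^2\|\beta^*\|^2/\sigma_Y^2$. The sample cosines differ from these correlations by $O_P(n^{-1/2})$, uniformly over $\mathcal M$.

Now argue as for (10), also using the last claim of Lemma A.2. With probability at least $1-\alpha$, we have $a_W\ge cb_W$, $\|Y\|^2/(n\sigma_Y^2)\in[1/2,2]$, and
$$
c\,b_Xa_W\rho^2-\frac{C's_Xs_W}n\le T\le C\,b_Xa_W\rho^2+\frac{C's_Xs_W}n,
$$
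$$
\frac{c\,a_W\rho^2\|\beta^*\|^2}{\sigma_Y^2}-\frac{C's_W}n\le T_Y\le\frac{C\,a_W\rho^2\|\beta^*\|^2}{\sigma_Y^2}+\frac{C's_W}n .
$$
Fix this $C'$. Set $\widehat B=\infty$ if $T<2C's_Xs_W/n$, and otherwise set
$$
\widehat B^2=C''\,\frac{\|Y\|^2}{n}\cdot\frac{b_X(|T_Y|+s_W/n)}{T}.
$$
On the event above, a finite $\widehat B$ implies $b_Xa_W\rho^2\ge T/(2C)$. The lower bound on $T_Y$ then gives $\|\beta^*\|\le\widehat B$ for a large enough constant $C''$. So $\widehat B$ is honest.

If $\rho/\rho_*$ is large, then (2) shows that on the same event $\widehat B$ is finite and $T\ge c\,b_Xa_W\rho^2$. The upper bound on $T_Y$, followed by (2), gives
$$
\widehat B^2\le C'\Big\{\|\beta^*\|^2+\frac{\sigma_Y^2s_W}{nb_W\rho^2}\Big\}\le C'\Big\{\|\beta^*\|^2+\sigma_Y^2\,\nu_X\frac{\rho_*^2}{\rho^2}\Big\}.\qquad∎
$$
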